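\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Co}{Co}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xe}{\widehat{x}}
\newcommand{\Xb}{\bar{X}}

\title{Multi-Channel Unscented Kalman Filtering\\ with Intermittent Measurements:\\ Sharp Limits of the Polytopic LMI Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear systems whose Jacobian lies in a polytope and whose linear measurements travel over $N$ independent lossy channels. Maer et al.\ proposed a linear matrix inequality (LMI) for the two-channel extended Kalman filter (EKF), leaving open the cases of more channels and of the unscented Kalman filter (UKF). We determine how far their condition extends to the standard UKF with nonnegative weights. If the LMI, with its no-arrival term included, holds at loss probabilities $q_i$, then the expected UKF covariance is bounded when the actual loss probabilities are all at most $q_i^2$, or all at most $q_i/N$. Both margins are sharp in the worst case over systems: for equal probabilities $q$, every value above $q^2$ fails once there are enough channels, and the factor $1/N$ cannot be increased as $q\to0$. For two channels we find the exact region of safe probabilities. In particular, for every pair of arrival rates in $(0,1)^2$ there is a smooth system that satisfies the LMI and has a bounded expected EKF covariance, while the expected covariance and the mean-square error of the UKF are unbounded.
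\end{abstract}

\section{Introduction}

An estimator that is connected to its sensors through a network has to work with whichever packets arrive. A basic design question is how reliable the channels must be for its covariance to stay bounded. A useful answer should be checkable before the filter is run, and linear matrix inequalities (LMIs) are the usual tool. Here, we ask how much one such condition really guarantees when the dynamics are nonlinear.

Our starting point is the work of Maer et al.~\cite{Maer23}, which was motivated by an underwater robot localized by onboard sensors and by an aerial camera. They consider an extended Kalman filter (EKF) with two channels, assume that the Jacobian of the dynamics varies in a polytope, and test a pair of arrival rates through one LMI per vertex. Among the directions that they leave open are an arbitrary number of channels and the unscented Kalman filter (UKF). We settle both for their LMI, as far as boundedness of the expected covariance is concerned, for the UKF with nonnegative weights.

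For linear systems, the LMI goes back to \cite{Sinopoli04} for one channel and to \cite{Liu04} for two. More channels were treated in \cite{Yang18}, and finer stability criteria were obtained in \cite{Park13,Marelli19}. For nonlinear systems with a single channel, the EKF was analyzed in \cite{Kluge10} and the UKF in \cite{Li12}; the latter reference and \cite{Maer23} are the closest to our work. Reference \cite{Karvonen20} treats the EKF and the UKF together in the absence of losses, and discusses the restrictive assumptions, such as a fully measured state, under which covariance bounds are usually obtained. We are not aware of an earlier result that quantifies how much extra reliability the UKF needs relative to the LMI.

Our first contribution is an exact criterion. Call actual loss probabilities $r$ \emph{safe} for design loss probabilities $q$ if every system that satisfies the LMI at $q$ has a bounded expected UKF covariance at $r$. We show that safety is equivalent to a trace inequality between Schur complements. To prove necessity, we turn any violation of this inequality into a smooth, time-invariant system on which the UKF diverges in the mean.

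The main result is that $r_i=q_i^2$ is safe for every state dimension and every number of channels, and that, for equal loss probabilities, no larger value has this property. In terms of arrival rates, a rate $\lambda$ certified by the LMI must in the worst case be raised to $2\lambda-\lambda^2$, which amounts to sending every packet twice. Sufficiency rests on an inequality for the intersection of two independent random subspaces, which we have not found in the literature. For a fixed number $N$ of channels, $r_i=q_i/N$ is also safe, and the constant $1/N$ is optimal.

Thus one channel needs no margin. For two channels, we describe the safe set explicitly and show that a margin is needed at every pair of rates in $(0,1)^2$. For comparison, we verify that the EKF covariance never needs one. The difference has a simple source. Noise aside, linearization cannot increase the rank of a covariance, whereas sigma points can rebuild the directions that a measurement has just removed. All our negative results are worst-case statements, and their systems are high-dimensional and built for the purpose.

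Section~\ref{sec:analysis} gives the setting and the criterion. Section~\ref{sec:many} derives the two margins and their sharpness, and Section~\ref{sec:two} treats two channels. Section~\ref{sec:conclusions} concludes.

\section{Analysis of Stochastic Multi-Channel Filtering}
\label{sec:analysis}

The system is
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=f(x_k)+Bu_k+w_k,\\
y_{k,i}&=C_ix_k+v_{k,i},\qquad i=1,\dots,N,
\end{aligned}
\end{equation}
with state $x_k\in\R^{n_x}$ and known input $u_k$. The map $f$ is continuously differentiable, and at every point its Jacobian lies in the convex hull $\Co(\mathcal A_j)$ of finitely many matrices. The variables $x_0\sim\mathcal N(\xe_0,P_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent, with $P_0,Q,R>0$.

Let $S_k$ be the set of channels that deliver at time $k$. Losses are independent across channels and time, and independent of $x_0$ and the noises. If the loss probabilities are $q=(q_1,\dots,q_N)$, then the pattern $S$ has probability
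\[
p_q(S)=\prod_{i\in S}(1-q_i)\prod_{i\notin S}q_i .
\]
We write $y_{k,S}$, $C_S$ and $R_S$ for the received outputs, their output matrix and their noise covariance. Terms that contain them vanish when $S$ is empty.

Denote the predicted estimate and covariance by $\xe_k$ and $P_k$. With $S=S_k$, both filters use the update
\begin{equation}\label{eq:update}
\begin{aligned}
K_k&=P_kC_S^T(C_SP_kC_S^T+R_S)^{-1},\\
\xe_{k|k}&=\xe_k+K_k(y_{k,S}-C_S\xe_k),\\
P_{k|k}&=\min_L\,\big[(I-LC_S)P_k(I-LC_S)^T+LR_SL^T\big].
\end{aligned}
\end{equation}
The minimum is in the semidefinite order and is attained at $L=K_k$. The EKF predicts $\xe_{k+1}=f(\xe_{k|k})+Bu_k$ and $P_{k+1}=A_kP_{k|k}A_k^T+Q$, where $A_k$ is the Jacobian at $\xe_{k|k}$.

For the UKF \cite{Julier04}, fix $\kappa\ge0$ and let $\nu=n_x+\kappa$. Fix also a square root, either the Cholesky factor or the symmetric root, and let $s_1,\dots,s_{n_x}$ be the columns of the root of $P_{k|k}$. The sigma points are $\xe_{k|k}$, with weight $\kappa/\nu$, and $\xe_{k|k}\pm\sqrt\nu s_a$, with weights $1/(2\nu)$. Then $\xe_{k+1}-Bu_k$ and $P_{k+1}-Q$ are the weighted mean and covariance of their images under $f$. The choice $\kappa=0$ gives the cubature filter \cite{Arasaratnam09}.

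To state the LMI, define for $P\ge0$
\begin{equation}\label{eq:short}
\begin{aligned}
P/S&:=\min_L\,(I-LC_S)P(I-LC_S)^T,\\
\Phi_q(P)&:=\textstyle\sum_S p_q(S)\,(P/S).
\end{aligned}
\end{equation}
The matrix $P/S$ is the covariance left after a noise-free measurement, also known as a shorted operator \cite{Anderson75}. We use two standard facts. First, $P/S$ is the largest matrix $M$ with $0\le M\le P$ and $C_SM=0$. Second, if $P>0$ and the columns of $Z$ form a basis of $\ker C_S$, then
\begin{equation}\label{eq:kernel}
P/S=Z(Z^TP^{-1}Z)^{-1}Z^T .
\end{equation}
In particular, $\Pi_S:=I/S$ is the orthogonal projection onto $\ker C_S$. Moreover, $P/S$ is nondecreasing in $P$ and nonincreasing in $S$, so $\Phi_q(P)$ is nondecreasing in $P$ and in $q$.

We call system \eqref{eq:sys} \emph{certified at $q$} if there is $X>0$ with
\begin{equation}\label{eq:lmi}
\mathcal A_j\Phi_q(X)\mathcal A_j^T<X\qquad\text{for all }j.
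\end{equation}

\begin{remark}
Completing the square shows that \eqref{eq:lmi} is equivalent to the existence of gains $K_{j,S}$ with
\[
\textstyle\sum_Sp_q(S)(\mathcal A_j+K_{j,S}C_S)X(\mathcal A_j+K_{j,S}C_S)^T<X .
\]
This becomes an LMI in $Y=X^{-1}$ and $YK_{j,S}$ after a Schur complement. For $N=2$ it is the condition of \cite[Prop.~1]{Maer23}, with the block for $S=\emptyset$ included. That term is present in the operator $\phi$ of \cite{Maer23} but not in the printed LMI. It cannot be omitted, since otherwise a scalar system with $C_1=C_2=1$ would pass at all rates. Condition \eqref{eq:lmi} implies the printed one, so our counterexamples satisfy both.
\end{remark}

From now on, $q\in(0,1)^N$ denotes the design loss probabilities and $r\in[0,1]^N$ the actual ones. We say that $r$ is \emph{safe for $q$} if, for every system \eqref{eq:sys} of any dimension that is certified at $q$, the UKF run with loss probabilities $r$ satisfies $\sup_k\E\Tr P_k<\infty$. Write $\Xb:=\Phi_q(X)\ge p_q(\emptyset)X>0$. Safety will be governed by the inequality
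\begin{equation}\label{eq:trace}
\Tr\big(\Xb^{-1}\Phi_r(P)\big)\le\Tr(X^{-1}P).
\end{equation}
This inequality is invariant under changes of coordinates, so we may take $X=I$. By monotonicity, it holds for all $P\ge0$ once it holds for all $P>0$.

We begin with two lemmas, one for each direction.

\begin{lemma}\label{lem:gains}
Fix $C_1,\dots,C_N$ and $X>0$, and assume \eqref{eq:trace} for all $P\ge0$. Then for every $\beta>1$ there are gains $L_S$ with
\begin{equation}\label{eq:primal}
\textstyle\sum_Sp_r(S)(I-L_SC_S)^T\Xb^{-1}(I-L_SC_S)<\beta X^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The left side $\Psi(L)$ is matrix convex in the gains, so the set $\{Z:Z\ge\Psi(L)\text{ for some }L\}$ is convex. If the claim fails, this set is disjoint from the open convex set $\{Z:Z<\beta X^{-1}\}$. Separation gives a symmetric $P\ne0$ with $\Tr(P\Psi(L))\ge\beta\Tr(PX^{-1})$ for all $L$. We have $P\ge0$, because the first set is closed under adding positive semidefinite matrices. Minimizing over $L$ by \eqref{eq:short} contradicts \eqref{eq:trace}.
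\end{proof}

\begin{lemma}\label{lem:construct}
Assume that \eqref{eq:trace} fails for some $C_1,\dots,C_N$, $X>0$ and $P\ge0$. Then there is a system \eqref{eq:sys}, with $f$ of class $C^\infty$, $B=0$, $Q=I$, $R=I$, $\xe_0=0$ and a suitable $P_0$, that is certified at $q$ and on which the UKF, run with loss probabilities $r$, satisfies
\[
\sup_k\E\Tr P_k=\sup_k\E|x_k-\xe_k|^2=\infty .
\]
\end{lemma}

\begin{proof}
The system will pass the variance left after an update through unmeasured states, and return it to the sensors in the unfavorable shape $P$ with almost no loss of trace.

\emph{Step 1: constants.} Let $n$ be the size of $P$. We may assume that $P>0$, $X=I$ and $P$ is diagonal. By the continuity of \eqref{eq:kernel} and by scaling, we may take $P=\diag(\pi_1,\dots,\pi_n)$ with positive integers $\pi_a$. For integers $m\ge3$, $\ell\ge2$ and for $\theta\in(0,1)$, put
\begin{gather*}
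m_i=2^{i-1}(m-2)+1,\qquad g=\Big\lfloor\frac{2m_\ell}{(m+1)\Tr P}\Big\rfloor,\\
G_S=\theta^{2\ell+2}\,2^{-\ell}g\,\Tr\big(\Xb^{-1}(P/S)\big).
\end{gather*}
Note that $m_1=m-1$ and $m_{i+1}=2m_i-1$. As $\ell\to\infty$, $2^{-\ell}g\Tr P\to(m-2)/(m+1)$. Since \eqref{eq:trace} fails, we can choose $m$, $\ell$, $\theta$ and $\varepsilon\in(0,1/12)$, in this order, so that
\[
\textstyle e^{-2\varepsilon}\sum_Sp_r(S)G_S>1,\qquad\theta e^{12\varepsilon}<1 .
\]
Let $\mathcal S=\{S:G_S>0\}$. By Dirichlet's simultaneous approximation theorem, there are integers $\omega\ge1$ and $j_S$ with $|\frac\omega2\ln G_S-j_S|\le\varepsilon$ for all $S\in\mathcal S$. Hence
\begin{equation}\label{eq:mu}
\mu:=\textstyle\sum_{S\in\mathcal S}p_r(S)\,e^{2j_S/\omega}>1 .
\end{equation}

\emph{Step 2: the system.} For a threshold $\delta>0$, fixed in Step~3, let $\varphi$ be smooth with $\varphi(t)=0$ for $t\le\delta$, $0\le\varphi'\le1$ and $\varphi(t)\ge t-2\delta$. Let $\psi$ be smooth with $\psi(u+1)=\psi(u)+1$, $\psi(u)=0$ for $|u|\le2\varepsilon$ and $0\le\psi'\le1+6\varepsilon$. Such a staircase exists because $(1+6\varepsilon)(1-4\varepsilon)>1$. Define
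\[
\chi(t)=\varphi\big(e^{\psi(\omega\ln t)/\omega}\big)\quad(t>0),\qquad\chi(t)=0\quad(t\le0).
\]
Since $\psi(u)\le u+6\varepsilon$, the function $\chi$ vanishes for $t\le\delta/2$, is smooth, and satisfies $0\le\chi'\le e^{12\varepsilon}$. For an integer $j$ let $E_j=e^{j/\omega}$. On the \emph{$j$th plateau} $\{t:|\omega\ln t-j|\le2\varepsilon\}$ we have $\chi=\varphi(E_j)$.

The state consists of the \emph{registers} $z=(z_1,\dots,z_m)\in(\R^n)^m$, $h_i\in\R^{m_i}$ for $i=1,\dots,\ell$, and $\zeta\in\R$. Channel $i$ measures $(C_iz_1,\dots,C_iz_m)$. Let $z^{(a)}\in\R^m$ collect the $a$th entries of $z_1,\dots,z_m$.

Let $O_M$ be an $(M-1)\times M$ matrix whose rows are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. For a vector $h$, let $\varphi(\pm h)$ be obtained by applying $\varphi$ to each entry of $(h,-h)$, and likewise for $\chi$. Choose disjoint sets $I_{a,c}\subset\{1,\dots,2m_\ell\}$ of size $g\pi_a$, for $1\le a\le n$ and $0\le c\le m$; the definition of $g$ leaves room for them. The components of $f$, marked by $+$, are
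\begin{equation}\label{eq:f}
\begin{aligned}
h_1^+&=\theta\,O_m\big(\varphi(|\Xb^{-1/2}z_c|)\big)_{c=1}^m,\\
h_2^+&=\theta\,O_{2m_1}\chi(\pm h_1),\\
\zeta^+&=\theta\,(2m_1)^{-1/2}\,\mathbf 1^T\chi(\pm h_1),\\
h_{i+1}^+&=\theta\,O_{2m_i}\varphi(\pm h_i),\qquad 2\le i<\ell,\\
z^{(a)+}&=\theta\,O_{m+1}\big(\varphi(|\varphi(\pm h_\ell)_{I_{a,c}}|)\big)_{c=0}^m .
\end{aligned}
\end{equation}

This map is smooth. The map $h\mapsto\varphi(\pm h)$ is $1$-Lipschitz, since at most one of $\varphi'(t)$, $\varphi'(-t)$ is nonzero. Similarly, $h\mapsto\chi(\pm h)$ is $e^{12\varepsilon}$-Lipschitz. The pair $(h_2^+,\zeta^+)$ is an orthogonal image of $\theta\chi(\pm h_1)$, and taking norms over disjoint index sets is $1$-Lipschitz. For the new system, $\Phi_q(I)=\diag(I_m\otimes\Xb,I)$. Therefore every Jacobian $A$ of $f$ satisfies $\|A\Phi_q(I)^{1/2}\|\le\theta e^{12\varepsilon}<1$. This closed ball of matrices is contained in a polytope that lies inside the corresponding open unit ball. The vertices of that polytope satisfy \eqref{eq:lmi} with $X=I$.

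\emph{Step 3: one cycle of the filter.} Choose $b$ so large that $p_b:=\Pr(|w_k|\le b,|v_k|\le b)$ satisfies $p_b^{\ell+1}\mu>1$. We work on the event that $x_0$ and all noises so far have norm at most $b$. Below, $O(1)$ denotes a quantity bounded by a constant that depends on neither $\delta$ nor the amplitude $D$. Finitely many such constants occur, and we fix $\delta$ so large that $\varphi$ and $\chi$ vanish on all the $O(1)$ arguments. In particular, $f(x_k)=0$ and $|x_k|\le b$ at all times.

Suppose that $z$ has predicted mean $0$ and covariance $P_z=I_m\otimes(D^2P+I)$, $D\ge0$, and is uncorrelated with the other registers. Let $\widetilde C$ be the received output matrix for $z$. If $\widetilde C\ne0$, the gain equals $P_z^{1/2}T^T(TT^T+I)^{-1}$ with $T=\widetilde CP_z^{1/2}$. Its norm is at most the condition number of $P_z^{1/2}$ divided by the least nonzero singular value of $\widetilde C$, so it is bounded uniformly in $D$. Hence the updated mean of $z$ is $O(1)$. The update does not affect the other registers.

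Call a register \emph{idle} if it has predicted mean $0$ and covariance $I$ and is uncorrelated with the others. In an idle register, all sigma points have an $O(1)$ component. The registers that it feeds in \eqref{eq:f} are therefore idle at the next step. All covariances below are block diagonal, and so are their roots.

A cycle of $\ell+1$ steps starts with $z$ as above, $D$ large, and all other registers idle. Suppose that its first arrival pattern is $S\in\mathcal S$; the later patterns are arbitrary.

(a) The updated covariance of $z$ is $I_m\otimes M$, where $M/D^2\to P/S$ as $D\to\infty$, by \eqref{eq:update} and \eqref{eq:short}. Let $s_1,\dots,s_n$ be the columns of the root of $M$. If the updated mean were zero, the images in $h_1$ would have mean zero, because $O_m\mathbf 1=0$, and covariance $\sigma^2I$, where
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma^2&=\tfrac{\theta^2}{\nu}\textstyle\sum_a\varphi\big(\sqrt\nu\,|\Xb^{-1/2}s_a|\big)^2\\
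&=\theta^2D^2\big[\Tr\big(\Xb^{-1}(P/S)\big)+o(1)\big].
\end{aligned}
\end{equation}
The actual mean moves each image by $O(1)$. Thus $h_1$ receives mean $O(1)$ and covariance $\sigma^2I+\sigma\,O(1)$. Both roots are positively homogeneous of degree $1/2$ and smooth near $I$, so for large $\sigma$ the root of this covariance is $\sigma I+O(1)$.

(b) At the next step, the $2m_1$ sigma points associated with $h_1$ have $h_1=\pm\sqrt\nu\sigma e_a+O(1)$, where the $e_a$ are the coordinate vectors. All other sigma points are mapped to zero. Suppose that the magnitudes of the large entries all lie on the $j$th plateau. Then $\chi(\pm h_1)$ runs exactly through the $2m_1$ coordinate vectors, multiplied by $\varphi(E_j)$. So $h_2$ receives mean zero and covariance $(1+\theta^2\varphi(E_j)^2/(2\nu))I$. It is uncorrelated with $\zeta$, because $O_{2m_1}\mathbf 1=0$, and the predicted mean of $\zeta$ is
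\begin{equation}\label{eq:zeta}
\widehat\zeta=\theta\,\varphi(E_j)\sqrt{2m_1}/(2\nu).
\end{equation}

(c) If $h_i$, $2\le i<\ell$, has mean zero and covariance $sI$, then in the same way $h_{i+1}$ receives mean zero and covariance $(1+\theta^2\varphi(\sqrt{\nu s})^2/(2\nu))I$.

(d) Let $h_\ell$ have mean zero and covariance $sI$. Exactly $g\pi_a$ sigma points activate the set $I_{a,c}$, and no point activates two sets. So $z$ receives mean zero and covariance $I_m\otimes(D'^2P+I)$, with $D'^2=g\theta^2\varphi(\varphi(\sqrt{\nu s}))^2/(2\nu)$. All other registers are idle, and a new cycle starts.

The value $D'$ depends only on the plateau met in (b); call it $D_j$. By (b)--(d),
\[
\nu D_j^2=g\,(\theta^2/2)^\ell E_j^2\,(1+o(1))\qquad\text{as }j\to\infty.
\]
If a cycle starts with $D=D_j$, then \eqref{eq:sigma} gives $\nu\sigma^2=G_SE_j^2(1+o(1))$. For large $j$, the numbers $\omega\ln(\sqrt\nu\sigma+O(1))$ are therefore within $2\varepsilon$ of $j+j_S$, which justifies the supposition in (b). Hence there is $j_0$ such that, for all $j\ge j_0$ and $S\in\mathcal S$, a cycle that starts with $D_j$ and pattern $S$ ends with $D_{j+j_S}$. Increasing $j_0$, we may also assume that $D_j/E_j$ is bounded away from zero for $j\ge j_0$.

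\emph{Step 4: divergence.} Let $P_0$ be the covariance at the start of a cycle with $D=D_{j_0}$. Give a sequence $(S^1,\dots,S^t)\in\mathcal S^t$ the weight $\prod_ip_r(S^i)e^{2j_{S^i}/\omega}$. Call it admissible if all partial sums of the $j_{S^i}$ are nonnegative. By \eqref{eq:mu}, the total weight is $\mu^t$, and the sequences with negative total sum contribute at most $1$. Every other sequence has an admissible cyclic shift, obtained by starting just after a minimal partial sum, as in \cite{Spitzer56}. So the admissible sequences have weight at least $(\mu^t-1)/t$. Step~3 applies along each of them, and for some $c_0>0$,
\[
\E\Tr P_{t(\ell+1)}\ge c_0\,p_b^{\,t(\ell+1)}(\mu^t-1)/t\to\infty .
\]
On the same events the true $\zeta$ has magnitude at most $b$. By \eqref{eq:zeta}, its squared error after stage (b) of the last cycle is at least $c_1E_j^2-c_2$, where $j$ is the final plateau and $c_1,c_2>0$ are constants. The same summation shows that the mean-square error is unbounded.
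\end{proof}

The criterion now follows.

\begin{theorem}\label{th:criterion}
Let $q\in(0,1)^N$ and $r\in[0,1]^N$. For the UKF with $\kappa\ge0$ and either square root, the following are equivalent:
\begin{enumerate}
\item $r$ is safe for $q$;
\item \eqref{eq:trace} holds in every dimension, for all $C_1,\dots,C_N$, $X>0$ and $P\ge0$;
\item \eqref{eq:primal} is feasible in every dimension, for all $C_1,\dots,C_N$, $X>0$ and $\beta>1$.
\end{enumerate}
If they hold, then every system certified at $q$ also has an observer, with one constant gain per arrival pattern, whose mean-square error is bounded under loss probabilities $r$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:construct} gives 1)$\Rightarrow$2), and Lemma~\ref{lem:gains} gives 2)$\Rightarrow$3). Assume 3) and \eqref{eq:lmi}. Then $\theta:=\max_j\|X^{-1/2}\mathcal A_j\Xb^{1/2}\|<1$, and integration along a segment gives
\begin{equation}\label{eq:lip}
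|X^{-1/2}(f(x)-f(x'))|\le\theta\,|\Xb^{-1/2}(x-x')| .
\end{equation}
Take $\beta>1$ with $\beta\theta^2<1$, and gains that satisfy \eqref{eq:primal}. The weighted covariance of the images of the sigma points is at most their weighted second moment about $f(\xe_{k|k})$. Since the weights are nonnegative, \eqref{eq:lip} yields
\[
\Tr(X^{-1}P_{k+1})\le\theta^2\Tr(\Xb^{-1}P_{k|k})+\Tr(X^{-1}Q).
\]
Insert $L=L_{S_k}$ in \eqref{eq:update}. As $S_k$ is independent of $P_k$,
\begin{equation}\label{eq:rec}
\E\Tr(X^{-1}P_{k+1})\le\beta\theta^2\,\E\Tr(X^{-1}P_k)+c,
\end{equation}
where $c=\Tr(X^{-1}Q)+\theta^2\sum_Sp_r(S)\Tr(\Xb^{-1}L_SR_SL_S^T)$. This proves 1), with asymptotic bound $c/(1-\beta\theta^2)$.

For the observer, set
\[
\xi_{k+1}=f\big(\xi_k+L_{S_k}(y_{k,S_k}-C_{S_k}\xi_k)\big)+Bu_k,\qquad\xi_0=\xe_0 .
\]
The error $x_k-\xi_k$ is independent of $(S_k,v_k,w_k)$. By \eqref{eq:lip} and \eqref{eq:primal}, the quantity $\E|X^{-1/2}(x_k-\xi_k)|^2$ obeys the recursion \eqref{eq:rec}.
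\end{proof}

\begin{remark}
Conditions \eqref{eq:lmi} and \eqref{eq:primal} correspond to the covariance form and the Lyapunov form of mean-square stability. For a fixed jump linear system the two forms are equivalent \cite{Costa05}. The margins found below measure the gap between them over a polytope. The implication 3)$\Rightarrow$1) holds, with the same proof, for any sigma-point rule that has nonnegative weights and reproduces the mean and covariance.
\end{remark}

We close this section with the EKF. Its boundedness is asserted for $N=2$ in \cite{Maer23}, by an argument that treats $A_k$ as independent of the arrivals. Since $A_k$ is evaluated at $\xe_{k|k}$, it does depend on them, so we give a proof that allows for this.

\begin{proposition}\label{prop:ekf}
If \eqref{eq:sys} is certified at $q$ and $r_i\le q_i$ for all $i$, then the EKF satisfies $\sup_k\E\Tr P_k<\infty$.
\end{proposition}

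\begin{proof}
Take $X=I$, $\theta$ as above and $c=\|\Xb^{-1}\|$. For $\epsilon\ge0$, let $U_S^\epsilon(P)$ be the covariance update in \eqref{eq:update} with $R$ replaced by $\epsilon R$. Define $J_0^\epsilon(P)=\Tr P$ and
\[
J^\epsilon_{t+1}(P)=\sum_Sp_r(S)\sup_{A\in\Co(\mathcal A_j)}J_t^\epsilon\big(AU_S^\epsilon(P)A^T+\epsilon Q\big).
\]
Each pattern is independent of the past, so $\E\Tr P_{k+t}\le\E J_t^1(P_k)$. By induction, $J_t^\epsilon$ is nondecreasing in $P$, and $J_t^1(sP)=sJ_t^{1/s}(P)$ for $s>0$. It is also upper semicontinuous in $(P,\epsilon)$. Indeed, monotonicity lets us move the minimum over $L$ outside $J_t^\epsilon$, and upper semicontinuity is preserved by infima and by maximization over a compact set.

We claim that
\begin{equation}\label{eq:rank}
J_t^0(P)\le\theta^{2t}(1+ct)^{\rank P}\Tr P .
\end{equation}
This is clear for $t=0$ or $P=0$. For the induction step, note that $\Tr(AMA^T)\le\theta^2\Tr(\Xb^{-1}M)$ for $M\ge0$. Let $p$ be the probability that $C_SP=0$, and let $\Pi$ project onto the range of $P$. Then $\Xb\ge\Phi_r(I)\ge p\Pi$, so $p\Tr(\Xb^{-1}P)\le\Tr P$. These patterns leave $P$ unchanged and contribute at most $\theta^{2t+2}(1+ct)^{\rank P}\Tr P$. All other patterns lower the rank, and together contribute at most $\theta^{2t+2}c(1+ct)^{\rank P-1}\Tr P$. Adding the two bounds proves \eqref{eq:rank}.

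Choose $t$ with $J_t^0(I)<1/2$, and then $s_0>0$ with $J_t^{1/s}(I)\le1/2$ for all $s\ge s_0$. Taking $s=s_0+\Tr P$ gives $J_t^1(P)\le J_t^1(sI)\le s/2$. Thus $\E\Tr P_{k+t}\le(s_0+\E\Tr P_k)/2$, and the first $t$ covariances are bounded deterministically.
\end{proof}

\section{Safe Loss Probabilities for $N$ Channels}
\label{sec:many}

It remains to decide when \eqref{eq:trace} holds. The next lemma is the key to a margin that depends on neither the dimension nor $N$. Its last step is the standard tensor power trick, see e.g.~\cite{Tao08}.

\begin{lemma}\label{lem:twocopy}
Let $a,b$ be independent, identically distributed elements of a finite set. Let $\Pi_a$ be orthogonal projections on $\R^n$ with $W:=\E\Pi_a>0$. Assume that for all $a,b$,
\[
M_{ab}=M_{ba},\qquad0\le M_{ab}\le P,\qquad\Pi_aM_{ab}=M_{ab}.
\]
Then $\Tr(W^{-1}\E M_{ab})\le\Tr P$.
\end{lemma}

\begin{proof}
Let $\tau_1\ge\dots\ge\tau_n\ge0$ be the eigenvalues of $W^{-1}\E M_{ab}$. We first show that $d\tau_d\le\Tr P$ for each $d$. Assume that $\tau:=\tau_d>0$, and choose $U\in\R^{n\times d}$ with
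\[
U^TWU=I,\qquad U^T(\E M_{ab})U=T:=\diag(\tau_1,\dots,\tau_d).
\]
Let $M_a$ be the expectation of $M_{ab}$ over $b$, and define
\begin{gather*}
D_a=M_a+\tau I,\qquad H_{ab}=D_a^{-1/2}M_{ab}D_b^{-1/2},\\
V_a=D_a^{1/2}\Pi_aU(T+\tau I)^{-1/2}.
\end{gather*}
The assumptions give $\Pi_aM_a\Pi_a=M_a$ and $\Pi_aM_{ab}\Pi_b=M_{ab}$. Hence $\E V_a^TV_a=I$, and in the Frobenius inner product,
\begin{equation}\label{eq:cs1}
\E\langle H_{ab},V_aV_b^T\rangle=\Tr\big(T(T+\tau I)^{-1}\big)\ge d/2 .
\end{equation}
By independence,
\begin{equation}\label{eq:cs2}
\E\|V_aV_b^T\|_F^2=\E\Tr(V_a^TV_aV_b^TV_b)=d .
\end{equation}
Next, apply $2\Tr(YZ)\le\Tr Y^2+\Tr Z^2$ to the symmetric matrices $Y=M_{ab}^{1/2}D_a^{-1}M_{ab}^{1/2}$ and $Z=M_{ab}^{1/2}D_b^{-1}M_{ab}^{1/2}$. Using the symmetry between $a$ and $b$, and then $M_{ab}\le P$, we obtain
\begin{equation}\label{eq:cs3}
\begin{aligned}
\E\|H_{ab}\|_F^2&\le\E\Tr(D_a^{-1}M_{ab}D_a^{-1}M_{ab})\\
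&\le\E\Tr(D_a^{-1}M_{a}D_a^{-1}P)\le\frac{\Tr P}{4\tau}.
\end{aligned}
\end{equation}
The last step uses $x/(x+\tau)^2\le1/(4\tau)$ for $x\ge0$. The Cauchy--Schwarz inequality and \eqref{eq:cs1}--\eqref{eq:cs3} give $d^2/4\le d\Tr P/(4\tau)$, that is, $d\tau_d\le\Tr P$. Summing over $d$,
\[
\Tr(W^{-1}\E M_{ab})\le(1+\ln n)\Tr P .
\]

Now take $t$ independent copies of $(a,b)$. The Kronecker products of the corresponding matrices satisfy the assumptions of the lemma in dimension $n^t$, with $P^{\otimes t}$ in place of $P$. Therefore
\[
\big[\Tr(W^{-1}\E M_{ab})\big]^t\le(1+t\ln n)(\Tr P)^t .
\]
Taking $t$th roots and letting $t\to\infty$ completes the proof.
\end{proof}

We can now state the two margins.

\begin{theorem}\label{th:safe}
Let $q\in(0,1)^N$. For the UKF with $\kappa\ge0$, the vector $r$ is safe for $q$ in each of the following cases:
\begin{enumerate}
\item $r_i\le q_i^2$ for all $i$;
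\item $r_i\le q_i/N$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify \eqref{eq:trace} with $X=I$.

1) Let $a,b$ be independent arrival patterns with law $p_q$. Channel $i$ is missing from $a\cup b$ with probability $q_i^2$, independently over $i$. Lemma~\ref{lem:twocopy} with $M_{ab}=P/(a\cup b)$ gives \eqref{eq:trace} for $r_i=q_i^2$. Smaller $r$ follow by monotonicity.

2) For a set $\Lambda$ of lost channels, let $F(\Lambda)=\Tr(\Xb^{-1}(P/\Lambda^c))$. This function is nondecreasing in $\Lambda$. Fix an ordering $i_1,\dots,i_N$ of the channels, and put
\[
\Lambda_j=\{i_1,\dots,i_j\},\qquad\Pi^j=\Pi_{\Lambda_j^c},\qquad s_j=q_{i_1}\cdots q_{i_j},
\]
with $s_0=1$ and $s_{N+1}=0$. Under $p_q$, the longest initial segment of the ordering that is entirely lost has length $j$ with probability $s_j-s_{j+1}$. Hence
\[
\Xb\ge W:=\textstyle\sum_{j=0}^N(s_j-s_{j+1})\Pi^j>0 .
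\]
The projections $\Pi^j$ are nested, so they commute with $W$. Also $P/\Lambda_j^c\le\Pi^jP\Pi^j$. Thus $F(\Lambda_j)\le\Tr(W^{-1}\Pi^jP)$, and $\sum_j(s_j-s_{j+1})F(\Lambda_j)\le\Tr P$. Summation by parts gives
\[
F(\emptyset)+\textstyle\sum_{j=1}^Ns_j\,\Delta(i_1,\dots,i_j)\le\Tr P,
\]
where $\Delta(i_1,\dots,i_j):=F(\Lambda_j)-F(\Lambda_{j-1})\ge0$.

A given sequence of $j$ distinct channels begins a uniformly random ordering with probability $(N-j)!/N!\ge N^{-j}$. Averaging over the orderings and using $r_i\le q_i/N$, we get
\begin{equation}\label{eq:chains}
F(\emptyset)+\sum_{(i_1,\dots,i_j)}r_{i_1}\cdots r_{i_j}\,\Delta(i_1,\dots,i_j)\le\Tr P,
\end{equation}
where the sum runs over all nonempty sequences of distinct channels. By telescoping, $F(\Lambda)-F(\emptyset)$ is at most the sum of $\Delta$ over the sequences contained in $\Lambda$. So the left side of \eqref{eq:chains} is at least the expectation of $F(\Lambda)$ under loss probabilities $r$, which is the left side of \eqref{eq:trace}.
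\end{proof}

\begin{remark}
Channels that never fail can be included and need not be counted in $N$. Since \eqref{eq:lmi} is strict, it still holds when their design loss probabilities are raised slightly above zero. In case 2), we then average only over orderings that put these channels last. In particular, no margin is needed with one permanent and one randomly failing channel.
\end{remark}

Neither margin can be improved.

\begin{theorem}\label{th:sharp}
Consider the UKF with $\kappa\ge0$ and either square root. Let all channels have the same design loss probability $q$ and the same actual loss probability $r$.
\begin{enumerate}
\item For every $q\in(0,1)$ and $r\in(q^2,1]$, $r$ is not safe for $q$ when $N$ is sufficiently large.
\item For every $N\ge1$ and $\beta>1$, $r=\beta q/N$ is not safe for $q$ when $q$ is sufficiently small.
\end{enumerate}
In both cases, there is a smooth system certified at $q$ on which the expected covariance and the mean-square error of the UKF are unbounded.
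\end{theorem}

\begin{proof}
By Lemma~\ref{lem:construct}, it suffices to violate \eqref{eq:trace}. Send each coordinate of $\R^n$ over $t$ channels of its own. A coordinate is then lost with probability $\tilde q=q^t$ by design, and $\tilde r=r^t$ in reality. Let $V\in\R^{d\times n}$ have unit columns, and assume that the Gram matrix of any $s$ or fewer columns is at least $cI$, with $c>0$. For $0<\alpha\le\eta$, take
\[
X=(V^TV+\alpha I)^{-1},\qquad P=(V^TV+\eta I)^{-1}.
\]
Since $V^TV$ has rank at most $d$, we have $\Tr(X^{-1}P)\le d+n\alpha/\eta$.

Let $\Lambda$ be the set of lost coordinates and $I_\Lambda$ the projection onto them. By \eqref{eq:kernel}, $X/S\le I_\Lambda/c$ if $|\Lambda|\le s$, and $X/S\le I_\Lambda/\alpha$ always. Given $i\in\Lambda$, the event $|\Lambda|>s$ has design probability at most $(n\tilde q)^s$. Hence
\[
\Xb\le\tilde q\,\big(1/c+(n\tilde q)^s/\alpha\big)I .
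\]
If $\Lambda=\{i\}$, then \eqref{eq:kernel} gives $P/S=e_ie_i^T/(1+\eta)$. The ratio of the left side of \eqref{eq:trace} to its right side is therefore at least
\begin{equation}\label{eq:ratio}
\frac{n\tilde r(1-\tilde r)^{n-1}}{\tilde q\,(1+\eta)\,\big(1/c+(n\tilde q)^s/\alpha\big)\,(d+n\alpha/\eta)} .
\end{equation}

For 2), take $n=N$, $t=d=s=c=1$, $V=(1,\dots,1)$, $\alpha=q^{1/2}$ and $\eta=q^{1/4}$. As $q\to0$, \eqref{eq:ratio} tends to $\beta>1$.

For 1), we may assume $r\le q$, because a violation of \eqref{eq:trace} persists when $r$ increases. Fix an integer $s\ge2$ with $r>q^{2-1/s}$. For large $t$, take
\begin{gather*}
n=\lfloor q^{-t(1-1/s)}\rfloor,\qquad d=\lceil16s^2\ln n\rceil,\\
c=1/2,\qquad\alpha=1/n,\qquad\eta=1 .
\end{gather*}
To obtain $V$, draw its entries independently and uniformly from $\{\pm d^{-1/2}\}$. By Hoeffding's inequality, the inner product of two given columns exceeds $1/(2s)$ in magnitude with probability at most $2e^{-d/(8s^2)}\le2/n^2$. So for some $V$ this happens for no pair, and Gershgorin's theorem gives the Gram condition with $c=1/2$.

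Since $n\tilde q\le q^{t/s}$, we have $(n\tilde q)^s/\alpha\le nq^t\le1$ and $(1-\tilde r)^{n-1}\to1$. Thus \eqref{eq:ratio} is at least
\[
\frac{1-o(1)}{6(d+1)}\Big(\frac{r}{q^{2-1/s}}\Big)^t .
\]
This tends to infinity, because $d$ grows only linearly in $t$. Hence \eqref{eq:trace} fails with $N=nt$ for some $t$. Adding channels with $C_i=0$ covers all larger $N$.
\end{proof}

\section{The Two-Channel Case}
\label{sec:two}

We return to the setting of \cite{Maer23}, with design arrival rates $\lambda_i=1-q_i$. Here the criterion reduces to a family of $2\times2$ matrices. For $c,\rho\in[0,1)$, let $\Delta=1-\lambda_1\lambda_2c^2$ and define the symmetric matrix $\Gamma(c,\rho)$ by
\begin{align*}
\Gamma_{11}&=1-\frac{r_1\,(1-(1-r_2)\rho^2)(1-\lambda_1c^2)}{q_1\Delta},\\
\Gamma_{22}&=1-\frac{r_2\,(1-(1-r_1)\rho^2)(1-\lambda_2c^2)}{q_2\Delta},\\
\Gamma_{12}&=\rho c\,\Big(1-\frac{r_1r_2}{\Delta}\Big).
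\end{align*}

\begin{theorem}\label{th:two}
Let $N=2$ and $q\in(0,1)^2$, and consider the UKF with $\kappa\ge0$ and either square root. Then $r$ is safe for $q$ if and only if $\Gamma(c,\rho)\ge0$ for all $c,\rho\in[0,1)$.

In particular, $r=q$ is never safe. For every $q\in(0,1)^2$ there is a smooth system certified at $q$ on which, under these same loss probabilities, the expected EKF covariance is bounded, while the expected covariance and the mean-square error of the UKF are unbounded.
\end{theorem}

\begin{proof}
We first reduce \eqref{eq:trace} to dimension at most two. Take $X=I$. By the classical decomposition of a pair of projections \cite{Halmos69}, the space is an orthogonal sum of lines and planes that are invariant under $\Pi_{\{1\}}$ and $\Pi_{\{2\}}$. On each plane, these projections have rank one and distinct ranges. All the $\Pi_S$, and hence $\Xb$, are block diagonal in this decomposition. A diagonal block of $P/S$ has its range in $\ker C_S$ and is at most the corresponding block $P'$ of $P$, so it is at most $P'/S$. Therefore \eqref{eq:trace} holds in general if and only if it holds on all such lines and planes.

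On a line, \eqref{eq:trace} follows from $r_1\le q_1$ and $r_2\le q_2$, that is, from $\Gamma(0,0)\ge0$. On a plane, we use the two outputs as coordinates. After scaling and a change of sign,
\[
C_1=(1\ \ 0),\qquad C_2=(0\ \ 1),\qquad X^{-1}=\begin{pmatrix}1&c\\c&1\end{pmatrix},
\]
with $c\in[0,1)$. Then $\Xb=q_1q_2X+\diag(q_1\lambda_2,\lambda_1q_2)$. The identity
\begin{equation}\label{eq:id}
(1-\lambda_1c^2)(1-\lambda_2c^2)-q_1q_2c^2=(1-c^2)\Delta
\end{equation}
gives
\[
\Xb^{-1}=\frac1\Delta\begin{pmatrix}(1-\lambda_1c^2)/q_1&c\\c&(1-\lambda_2c^2)/q_2\end{pmatrix}.
\]
Write $P>0$ with diagonal entries $u^2,v^2$ and off-diagonal entry $\rho uv$, where $u,v\ne0$ and $\rho\in[0,1)$. The diagonal entries of $\Phi_r(P)$ are $r_1(1-(1-r_2)\rho^2)u^2$ and $r_2(1-(1-r_1)\rho^2)v^2$, and its off-diagonal entry is $r_1r_2\rho uv$. Consequently,
\[
\Tr(X^{-1}P)-\Tr\big(\Xb^{-1}\Phi_r(P)\big)=(u\ \ v)\,\Gamma(c,\rho)\,(u\ \ v)^T .
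\]
The first statement now follows from Theorem~\ref{th:criterion}.

Let $r=q$, fix $c\in(0,1)$, and put $h(\rho)=\Gamma_{11}+\Gamma_{22}-2\Gamma_{12}$. By \eqref{eq:id}, all entries of $\Gamma(c,c)$ equal $c^2(1-q_1q_2/\Delta)$, so $h(c)=0$. Differentiation gives
\[
h'(c)=2c\lambda_1\lambda_2(1-c^2)/\Delta>0 .
\]
Hence $h(\rho)<0$ for $\rho$ slightly below $c$, and \eqref{eq:trace} fails. Lemma~\ref{lem:construct} and Proposition~\ref{prop:ekf} complete the proof.
\end{proof}

As a numerical illustration, suppose that the LMI holds at arrival rates $\lambda_1=\lambda_2=0.9$. These rates suffice for the EKF covariance. For actual rates of $0.91$, taking $c=0.9$ and $\rho=0.7$ gives $\Gamma_{11}=\Gamma_{22}\approx0.607$ and $\Gamma_{12}\approx0.615$, so the UKF can still diverge in the mean. Actual rates of $0.95$ are safe by Theorem~\ref{th:safe}. If the number of channels is unrestricted and each has design rate $0.9$, then the smallest common rate that is always safe is exactly $0.99$.

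\section{Conclusions}
\label{sec:conclusions}

We determined when the polytopic LMI for intermittent measurements guarantees a bounded expected covariance for the UKF with nonnegative weights. Squaring the loss probabilities always suffices, and for equal probabilities nothing less does when the number of channels is unrestricted. With $N$ channels, division by $N$ suffices and this constant is optimal. With two channels, the safe set is explicit and never contains the design point.

Several questions remain. Our counterexamples diverge through rare events and use many states, and we do not know the smallest dimension in which the failure occurs. Our positive results bound the covariance of the UKF and the true error of a constant-gain observer, but not the true error of the UKF. Sigma-point rules with a negative central weight are also not covered.

\end{document}
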